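# HORIZON-FREE RATES FOR THE REDUCED GRADIENT METHOD WITH WELL-CONDITIONED BANDED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the reduced gradient method depends on which of the $n$ variables are eliminated. The standard maximum volume choice can multiply the condition number of the problem by a factor of order $n^2$, even when the Jacobian is banded and well conditioned. We prove that if every constraint involves at most $q$ consecutive variables, and the Jacobian has full row rank and condition number at most $\chi$, then some partition loses only a factor polynomial in $q\chi$, whatever the value of $n$. For fixed $q$ and $\chi$, a randomized rule finds it in expected linear time. A bound independent of $n$ holds, more generally, whenever the entries of the projector onto the tangent space decay like $|a-b|^{-s}$ with $s>1$, and it fails for $s=1$. It follows that every frame indexed by the integers whose Gram matrix decays with an exponent $s>1$ contains a Riesz basis. Counterexamples show that the line cannot be replaced by a tree or by a four-dimensional grid.

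## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $h:\mathbb R^n\to\mathbb R^m$ has a Jacobian $J$ of rank $m$. A reduced gradient method chooses a set $R$ of $n-m$ independent variables, solves the constraints for the others, and applies steepest descent to what remains. Let $T$ be the matrix that completes a displacement of the independent variables to a tangent vector, and let $L$ be the Hessian of the Lagrangian. Gabay and Luenberger [9] showed that, with a linesearch on the Lagrangian, the asymptotic rate is bounded by the Kantorovich ratio of $T^{\mathsf T}LT$. They called this ratio the natural rate, and they left open the design of effective rules for updating the partition.

The partition enters through the inequality

$$\operatorname{cond}(T^{\mathsf T}LT)\le \|T\|^2\kappa, \tag{1}$$

where $\kappa$ is the condition number of $L$ on the tangent space, assumed positive definite there. The number $\kappa$ belongs to the problem and governs gradient projection. The factor $\|T\|^2$ is the price of elimination.

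A basis of maximum volume gives $\|T\|^2\le m(n-m)+1$. Goreinov, Tyrtyshnikov and Zamarashkin [10] conjectured that $\|T\|^2\le n$ is always attainable for real matrices, and Sengupta and Pautov [20] proved this for two independent variables. Volume sampling [6], [1] gives bounds of the same order as maximum volume. All these bounds grow with $n$, as they must for arbitrary constraints.

Many large problems, however, are large only because they are long. In discrete-time optimal control, with $y_t=F_t(y_{t-1},u_t)$ and $y_0$ given, each constraint involves a bounded number of consecutive variables. If the linearized system is bounded and uniformly stabilizable, a stabilizing feedback supplies a bounded right inverse of $J$. The condition number of $J$ then stays bounded as the horizon grows. Such uniform regularity is a usual hypothesis in the sensitivity theory of long-horizon problems [21].

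Even so, taking the controls as the independent variables makes $\|T\|$ exponentially large when they excite an unstable mode. If the state can be steered anywhere in a few steps, one can declare it independent at regular intervals, in the spirit of multiple shooting [3]. Pivoting strategies that move selected states into the independent set are also used in practice [4]. Uniform regularity is much weaker than controllability. It allows uncontrollable and nearly uncontrollable modes, algebraic constraints, and dimensions that vary with time.

This paper shows that uniform regularity is enough. If each row of $J$ is supported on at most $q$ consecutive columns and $\operatorname{cond}J\le\chi$, we construct a partition with

$$\|T\|\le C(q\chi)^4\log(2q\chi),$$

where $C$ is an absolute constant.

The same argument answers a question about frames. It is known that a localized frame is a finite union of Riesz sequences when its vectors are bounded below in norm [11], and that suitably localized frames contain subframes of density arbitrarily close to the critical one [2]. A partition requires the removal of all redundancy, and a frame need not contain any Riesz basis [18], [19]. We show that a frame indexed by the integers does contain one if its Gram matrix decays with an exponent $s>1$. We know of no earlier proof of this statement or of the bound above.

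In § 3 we study an idealized random partition, which is good on average, and turn it into an algorithm whose output is good everywhere. Frames are treated in § 4. In § 5 we show that the conclusion fails on trees and, for a topological reason, on four-dimensional grids.

## 2. Notation

We write $V$ for the tangent space $\ker J$ and $P$ for the orthogonal projector onto it. It is convenient to let $V$ be any closed subspace of real or complex $\ell^2(\mathbb Z)$. A problem in $n$ variables is included by setting $P_{ab}=0$ unless $1\le a,b\le n$.

For $X\subset\mathbb Z$, $\mathbf 1_X$ is the coordinate projector, $X^c$ is the complement, and $P_{XY}$ is a submatrix of $P$. Unmarked norms are Euclidean or spectral. We write $S+i$ for $S\cup\{i\}$. The letters $C$ and $c$ denote positive absolute constants.

A set $R$ is *admissible* if $v\mapsto\mathbf 1_Rv$ is a bijection from $V$ onto $\ell^2(R)$. The inverse map is $T=T_R$. For (P), admissibility means that the columns of $J$ outside $R$ form a nonsingular matrix. Since $\|Tw\|\ge\|w\|$, inequality (1) follows. Put

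$$M(R)=P-\mathbf 1_{R^c}.$$

**PROPOSITION 1.** (a) *If $M(R)$ has a bounded inverse, then $R$ is admissible and $\|T_R\|\le\|M(R)^{-1}\|$.*

(b) *In finite dimension, let $R$ be admissible for $P$ with $\|T_R\|\le K$, where $K\ge1$. If $P'$ is an orthogonal projector with $\|P'-P\|\le 1/(3K)$, then $R$ is admissible for $P'$, with $\|T'_R\|\le3K$.*

*Proof.* (a) For $v\in V$ we have $M(R)v=\mathbf 1_Rv$. This gives the norm bound and shows that the restriction has closed range. If $w\in\ell^2(R)$ is orthogonal to that range, then $Pw=0$, so $M(R)w=0$ and $w=0$.

(b) The two projectors have the same rank. Let $\delta=1/(3K)$. A unit vector $v$ in the range of $P'$ satisfies $\|v-Pv\|\le\delta$. Hence $\|\mathbf 1_Rv\|\ge(1-\delta)/K-\delta\ge1/(3K)$. □

## 3. A partition rule for constraints ordered along a line

We use two alternative hypotheses on the projector:

$$\text{(A)}\qquad |P_{ab}|\le c_0(1+|a-b|)^{-s}\ \text{ for all }a,b,\quad\text{with } s>1;$$

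$$\text{(E)}\qquad \sum_b|P_{ab}|^2e^{|a-b|/\xi}\le2\ \text{ for all }a,\quad\text{with }\xi\ge1 .$$

Banded Jacobians will be shown in § 3.4 to satisfy (E).

### 3.1. The idealized random partition

For a finite set $W$ and $S\subset W$, define

$$M_W(S)=P_{WW}-\mathbf 1_{W\setminus S},\qquad p_W(S)=(-1)^{|W\setminus S|}\det M_W(S).$$

Since $0\le P_{WW}\le I$, the numbers $p_W(S)$ are nonnegative and have sum one. If $S$ has law $p_W$ and $W'\subset W$, then $S\cap W'$ has law $p_{W'}$. These are the finite-dimensional laws of the determinantal measure of $P$ [13], which for (P) is volume sampling. Multilinearity in the rows gives, for a real function $\varphi$ on $W$,

$$Z(\varphi):=\sum_Sp_W(S)\,e^{\sum_{a\in S}\varphi_a}=\det\big(I+(e^{\varphi}-I)P_{WW}\big), \tag{2}$$

where $e^\varphi$ is read as a diagonal matrix.

When $S$ is drawn from $p_W$, the inverse $G_W=M_W(S)^{-1}$ exists with probability one. Our first aim is to show that its entries decay in the mean. The use of a test function for this purpose is modeled on the bound of McBryan and Spencer [14] for spin systems.

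**PROPOSITION 2.** *Let $\varphi:\mathbb Z\to\mathbb R$ have finite support, and put*

$$Q(\varphi)=\sum_{a,b}|P_{ab}|^2\big(\cosh(\varphi_a-\varphi_b)-1\big).$$

*For every finite $W$ and all $i,j\in W$,*

$$\mathbb E\,|G_W(i,j)|\le4\exp\Big(\tfrac12Q(\varphi)-\tfrac12(\varphi_i-\varphi_j)\Big). \tag{3}$$

*Proof.* Let $\alpha_W(S)$ be the $(i,j)$ entry of the adjugate of $M_W(S)$. Then $\mathbb E|G_W(i,j)|\le\sum_{S\subset W}|\alpha_W(S)|$. If $i=j$, then $|\alpha_W(S)|=p_{W\setminus\{i\}}(S\setminus\{i\})$ and the sum equals $2$, which proves (3).

Let $i\ne j$. The number $\alpha_W(S)$ does not involve the diagonal entries in positions $i$ and $j$. Therefore

$$\mathbb E|G_W(i,j)|\le4\sum_{S\subset W\setminus\{i,j\}}|\alpha_W(S)|. \tag{4}$$

For $k\notin W$, expansion in the $k$th diagonal entry gives

$$\alpha_W(S)=\alpha_{W+k}(S+k)-\alpha_{W+k}(S).$$

The right side of (4) thus cannot decrease when $W$ is enlarged. We may assume that $W$ contains the support of $\varphi$, and we write $p=p_W$.

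As a function of its diagonal entries $x$ and $y$ in positions $i$ and $j$, the determinant $\Delta$ of $M_W(S)$ is affine in each. Since the matrix is Hermitian, Jacobi's identity reads $\Delta_x\Delta_y-\Delta\Delta_{xy}=|\alpha_W(S)|^2$. Replacing the derivatives by unit differences, we obtain

$$|\alpha_W(S)|^2=p(S+i)\,p(S+j)-p(S)\,p(S+i+j)\le p(S+i)\,p(S+j).$$

Write $\varphi(S)=\sum_{a\in S}\varphi_a$. By the Cauchy–Schwarz inequality, the sum in (4) is at most

$$e^{-(\varphi_i-\varphi_j)/2}\sum_S\sqrt{p(S+i)e^{\varphi(S+i)}}\,\sqrt{p(S+j)e^{-\varphi(S+j)}}\le e^{-(\varphi_i-\varphi_j)/2}\sqrt{Z(\varphi)Z(-\varphi)}.$$

Put $X=P(e^\varphi-I)P$ and $Y=P(e^{-\varphi}-I)P$. These operators have finite rank, and (2) gives $Z(\varphi)=\det(I+X)$ and $Z(-\varphi)=\det(I+Y)$. Both $I+X$ and $I+Y$ are positive definite, so their product has positive eigenvalues. From $\lambda\le e^{\lambda-1}$ we get

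$$Z(\varphi)Z(-\varphi)\le\exp\operatorname{tr}(X+Y+XY).$$

Finally, since $P_{aa}=\sum_b|P_{ab}|^2$, the trace equals

$$\sum_{a,b}|P_{ab}|^2\big[(e^{\varphi_a}-1)+(e^{-\varphi_b}-1)+(e^{\varphi_a}-1)(e^{-\varphi_b}-1)\big]=\sum_{a,b}|P_{ab}|^2(e^{\varphi_a-\varphi_b}-1).$$

By symmetry in $a$ and $b$ this is $Q(\varphi)$. □

On a line, $\varphi_i-\varphi_j$ can be made large at little cost in $Q$.

**PROPOSITION 3.** *Under* (E), *put $g(r)=4e^{-r/(32\xi^2)}$. Under* (A), *where we may assume $s\le2$, put $g(r)=4e^{192c_0^2\zeta(s)^2}(1+r)^{-s}$, with $\zeta$ the zeta function. In either case, for every finite $W$ and all $i,j\in W$,*

$$|P_{ij}|\le g(|i-j|),\qquad \mathbb E|G_W(i,j)|\le g(|i-j|). \tag{5}$$

*Proof.* The first inequality is immediate from the hypotheses.

Assume (E). Let $d=|i-j|$, $\theta=1/(8\xi^2)$ and $\varphi_a=\theta\max(d-|a-i|,0)$. Then $\varphi_i-\varphi_j=\theta d$, and the support of $\varphi$ has at most $2d$ points. Since $\theta\xi\le1$,

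$$\cosh(\theta r)-1\le\theta^2\xi^2\big(\cosh(r/\xi)-1\big)\le\tfrac12\theta^2\xi^2e^{r/\xi}\qquad(r\ge0).$$

Only pairs with at least one point in the support contribute to $Q$. Thus $Q(\varphi)\le4d\theta^2\xi^2$, and the exponent in (3) is at most $-d/(32\xi^2)$.

Assume (A), and take

$$\varphi_a=s\log\frac{1+|a-j|}{1+|a-i|},\qquad\text{so that}\qquad \varphi_i-\varphi_j=2s\log(1+|i-j|).$$

This function tends to zero at infinity. Shrinking its values toward zero by $\varepsilon$ makes its support finite without increasing $Q$. Letting $\varepsilon\to0$ shows that (3) holds for $\varphi$ itself.

Put $\rho_a=1+\min(|a-i|,|a-j|)$. For $r=|a-b|\ge1$, the triangle inequality gives

$$e^{|\varphi_a-\varphi_b|}\le\Big(1+\frac r{\rho_a}\Big)^s\Big(1+\frac r{\rho_b}\Big)^s=(1+z)^s,\qquad z=\frac r{\rho_a}+\frac r{\rho_b}+\frac{r^2}{\rho_a\rho_b}.$$

The quantity $\cosh(s\log(1+z))-1$ is at most $4z^2$ for $z\le1$ and at most $(2z)^s$ for $z\ge1$. In both cases it is at most $4z^s$. The $(a,b)$ term of $Q(\varphi)$ is therefore at most

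$$12c_0^2\big(\rho_a^{-s}r^{-s}+\rho_b^{-s}r^{-s}+\rho_a^{-s}\rho_b^{-s}\big).$$

We have $\sum_a\rho_a^{-s}\le4\zeta(s)$ and $\sum_{b\ne a}|a-b|^{-s}=2\zeta(s)$. Hence $Q(\varphi)\le384c_0^2\zeta(s)^2$, and (3) gives (5). □

The idealized partition does not yet solve our problem, because a long chain will contain rare bad places. Take the $N$ separate constraints $x_{2t}=N^{-1/2}x_{2t-1}$, for which $q=2$ and $\chi=1$. With probability $1-(1+1/N)^{-N}\ge\frac12$, volume sampling makes some $x_{2t}$ independent, and then $\|T\|^2=N+1$. We need a way to detect such places and to repair them.

### 3.2. A local test for a partition

Let $\Gamma=\sum_{r\in\mathbb Z}g(|r|)$, and choose an even integer $\ell$ so large that

$$\eta:=\ell\,\Gamma\sum_{u\ge1}g(u\ell/2)\le\frac1{1600}. \tag{6}$$

Under (A), $\eta=O(\ell^{1-s})$, so $\ell$ and $\Gamma$ depend only on $c_0$ and $s$. Under (E), $\Gamma\le C\xi^2$, and we can take $\xi\le\ell\le C\xi^2\log(2\xi)$.

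Divide $\mathbb Z$ into consecutive *blocks* $\Lambda_k$ of length $\ell$. The $k$th *window* is $W_k=\Lambda_{k-1}\cup\Lambda_k\cup\Lambda_{k+1}$. For $b\in W_k$, let $d_k(b)$ be the distance from $b$ to $W_k^c$. For a matrix $G$, let $\Sigma(G)$ be the sum of the moduli of its entries.

A set $R$ *passes at $k$* if $G_k=M_{W_k}(R\cap W_k)^{-1}$ exists and

$$\Sigma(G_k)\le200\,\ell\,\Gamma,\qquad \Theta_k:=\sum_{a\in\Lambda_k}\sum_{b\in W_k}|G_k(a,b)|\,g(d_k(b))\le\tfrac18 . \tag{7}$$

The test depends only on $R\cap W_k$. In part (b) below, local inverses are patched together in the manner familiar from the theory of Anderson localization [8].

**PROPOSITION 4.** (a) *If $R\cap W_k$ has law $p_{W_k}$, the test at $k$ fails with probability at most $1/40$.*

(b) *If $R$ passes at every $k$, then $R$ is admissible and $\|T_R\|\le1200\,\ell\,\Gamma$.*

*Proof.* (a) By (5), $\mathbb E\,\Sigma(G_k)\le3\ell\Gamma$. For $a\in\Lambda_k$ and $b\in W_k$ we have $|a-b|+d_k(b)>\ell$, so one of the two terms is at least $\ell/2$. Consequently

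$$\mathbb E\,\Theta_k\le\sum_{a\in\Lambda_k}g(\ell/2)\sum_{b\in W_k}\big[g(|a-b|)+g(d_k(b))\big]\le2\ell\Gamma g(\ell/2)\le2\eta .$$

By Markov's inequality, the test fails with probability at most $3/200+16\eta\le1/40$.

(b) Write $M=M(R)$, extend each $G_k$ by zero, and put $H=\sum_k\mathbf 1_{\Lambda_k}G_k$. Then

$$HM=I+D,\qquad D=\sum_k\mathbf 1_{\Lambda_k}G_kP\,\mathbf 1_{W_k^c}.$$

Measure the block $D_{kl}=\mathbf 1_{\Lambda_k}D\mathbf 1_{\Lambda_l}$ by its largest absolute column sum, which is its norm on $\ell^1$. By (5) and (7), this norm is

- zero if $|k-l|\le1$;
- at most $\Theta_k\le1/8$ if $|k-l|=2$;
- at most $200\ell\Gamma g(u\ell)$ if $|k-l|=2+u$ with $u\ge1$.

These bounds depend only on $k-l$, and their sum over $k-l$ is at most $\frac14+400\eta\le\frac12$. Likewise $H$ has three block diagonals, with blocks of norm at most $200\ell\Gamma$.

Introduce the norm

$$\|v\|_*=\Big(\sum_k\|\mathbf 1_{\Lambda_k}v\|_1^2\Big)^{1/2},$$

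which is equivalent to the Euclidean norm. Young's convolution inequality gives $\|D\|_*\le\frac12$ and $\|H\|_*\le600\ell\Gamma$. Hence

$$\|v\|_*\le2\|HMv\|_*\le1200\,\ell\,\Gamma\,\|Mv\|_* .$$

The self-adjoint operator $M$ is thus bounded below, and so it is invertible. The norm $\|M^{-1}\|$ equals the spectral radius of $M^{-1}$, which is at most $\|M^{-1}\|_*\le1200\ell\Gamma$. Apply Proposition 1(a). □

### 3.3. The local resampling algorithm

Call $A_t=\Lambda_{3t}\cup\Lambda_{3t+1}$ a *wall*, and call

$$U_t=A_t\cup\Lambda_{3t+2}\cup A_{t+1}$$

a *cell*. The cell $U_t$ contains the windows $W_{3t+1}$, $W_{3t+2}$ and $W_{3t+3}$, so every window lies in a cell. The algorithm draws the walls independently and then fills the blocks between them. For a problem in $n$ variables, it processes only the cells that meet $\{1,\dots,n\}$.

**LRP ALGORITHM** (Local resampling of the partition).

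*Step 0.* Choose $\ell$ as in (6). Compute the entries $P_{ab}$ with $|a-b|<5\ell$.

*Step 1.* For each wall draw $S_t\subset A_t$ from $p_{A_t}$. For each cell draw a random seed $\omega_t$. All draws are independent.

*Step 2.* Procedure "fill cell $t$":
if $p_{A_t\cup A_{t+1}}(S_t\cup S_{t+1})=0$, declare the cell failed;
else use $\omega_t$ to draw a subset of $\Lambda_{3t+2}$ from the law $p_{U_t}$ conditioned on the two walls.

*Step 3.* Procedure "test cell $t$":
declare a filled cell failed if one of its three windows does not pass (7).

*Step 4.* If no cell is failed, stop. The union $R$ of the current subsets is the set of independent variables.

*Step 5.* Choose a failed cell $t$ and draw $S_t$, $S_{t+1}$, $\omega_t$ afresh. Repeat Steps 2 and 3 for the cells $t-1$, $t$, $t+1$, and go to Step 4.

The draws can be made one index at a time. Given the outcome on $W$, a new index $k$ is included with probability $P_{kk}-P_{kW}G_WP_{Wk}$, by the Schur complement formula. Filling and testing a cell therefore costs $O(\ell^3)$ arithmetic operations.

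### 3.4. Convergence properties

**PROPOSITION 5.** *After the initial draws, each cell fails with probability less than $1/10$.*

*Proof.* Write $A$, $A'$ for the walls of the cell $U$, and $S$, $S'$ for the subsets drawn there. By (5) and Markov's inequality, with probability at least $1-2/100$ both $\Sigma(G_A)$ and $\Sigma(G_{A'})$ are at most $200\ell\Gamma$. Suppose that this is so. Taking a Schur complement gives

$$\frac{p_{A\cup A'}(S\cup S')}{p_A(S)\,p_{A'}(S')}=\det(I-X),\qquad X=G_AP_{AA'}G_{A'}P_{A'A}.$$

The entries of $P_{AA'}$ have modulus at most $g(\ell)$. Expanding the trace, we find for every $r\ge1$

$$|\operatorname{tr}X^r|\le\big(g(\ell)^2\,\Sigma(G_A)\,\Sigma(G_{A'})\big)^r\le(200\eta)^{2r}\le64^{-r}.$$

It follows that the spectral radius of $X$ is at most $1/64$, and that

$$|\det(I-X)|\ge\exp\Big(-\sum_{r\ge1}\frac{64^{-r}}r\Big)=\frac{63}{64}.$$

In particular the cell is filled. Moreover, every subset of $U$ with such walls is produced by the algorithm with at most $64/63$ times its probability under $p_U$. Under $p_U$, each of the three windows fails with probability at most $1/40$, by Proposition 4(a). The probability of failure is thus at most

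$$\frac2{100}+\frac{64}{63}\cdot\frac3{40}<\frac1{10}.\qquad\square$$

We use the following case of the theorem of Moser and Tardos [16]. Suppose that finitely many events are determined by independent variables, that each event shares variables with at most two others, and that each has probability at most $4/27$. Repeatedly redraw the variables of some event that occurs. Then an assignment at which no event occurs is reached almost surely, and each event is redrawn at most $\frac12$ times in expectation.

**THEOREM 1** (Existence of a well-conditioned partition). *Let $P$ be an orthogonal projector on real or complex $\ell^2(\mathbb Z)$.*

(a) *Under* (A), *there is an admissible set $R$ with $\|T_R\|$ bounded in terms of $c_0$ and $s$ alone.*

(b) *Under* (E), *there is an admissible set $R$ with $\|T_R\|\le C\xi^4\log(2\xi)$.*

(c) *If $P$ is supported on $\{1,\dots,n\}$, Steps 1–5 of the LRP algorithm find such a set in an expected number $O((n+\ell)\ell^2)$ of arithmetic operations.*

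(d) *Statement* (a) *is false for $s=1$.*

*Proof.* The failure of cell $t$ is determined by $S_t$, $S_{t+1}$ and $\omega_t$. It shares variables only with the failures of cells $t\pm1$. By Proposition 5 and the theorem just quoted, any finite family of tests is passed by some $R$. Each test involves finitely many indices, so by compactness of $\{0,1\}^{\mathbb Z}$ some $R$ passes them all. Proposition 4(b), with the bounds on $\ell$ and $\Gamma$ that follow (6), gives (a) and (b).

In (c), a cell that misses $\{1,\dots,n\}$ always receives the empty set. Its probability of failure is then $0$ or $1$, hence $0$ by Proposition 5. There are $O(1+n/\ell)$ other cells. The expected number of executions of Step 5 is of the same order, and each costs $O(\ell^3)$.

For (d), let $V$ be spanned by $(1,\dots,1)\in\mathbb R^n$. Then $P_{ab}=1/n\le(1+|a-b|)^{-1}$ for $1\le a,b\le n$, while every admissible set has $\|T\|=\sqrt n$. □

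We now return to (P).

**THEOREM 2** (Banded constraints). *Let $J$ be an $m\times n$ matrix of rank $m$ with $\operatorname{cond}J\le\chi$, each of whose rows is supported on at most $q$ consecutive columns. The LRP algorithm finds a partition with*

$$\|T\|\le K:=C(q\chi)^4\log(2q\chi) \tag{8}$$

*in an expected number $n\,(2q\chi)^{O(1)}$ of arithmetic operations.*

*Proof.* We verify (E) by polynomial approximation, as in [5]. The $(a,b)$ entry of $J^{\mathsf T}J$ vanishes for $|a-b|\ge q$, and its nonzero eigenvalues lie in $[\|J\|^2/\chi^2,\|J\|^2]$. The Chebyshev polynomial $\pi_k$ of degree $k$ for this interval, normalized by $\pi_k(0)=1$, gives

$$\|P-\pi_k(J^{\mathsf T}J)\|\le2\Big(\frac{\chi-1}{\chi+1}\Big)^k\le2e^{-2k/\chi}.$$

Fix $a$ and let $\tau(r)=\sum_{|b-a|>r}|P_{ab}|^2$. Taking $k=\lfloor r/q\rfloor$ shows that $\tau(r)\le4e^{4-4r/(q\chi)}$. Since also $\tau\le1$, we have $\tau(r)\le\tau(r)^{1/4}\le4e^{-r/(q\chi)}$. With $\xi=5q\chi$,

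$$\sum_b|P_{ab}|^2e^{|a-b|/\xi}\le1+\int_0^\infty\xi^{-1}e^{r/\xi}\tau(r)\,dr\le2 .$$

Theorem 1 now gives (8) and the cost of Steps 1–5.

It remains to account for Step 0. Group the rows of $J$ by the block that contains their first nonzero entry. As $\ell\ge q$, each group is supported on two consecutive blocks, and by independence it has at most $2\ell$ rows. Thus $JJ^{\mathsf T}$ is block tridiagonal and positive definite. The blocks of its inverse within a fixed distance of the diagonal are obtained by one forward and one backward elimination, at a cost of $O(\ell^3)$ each [15]. They determine the required entries of $P=I-J^{\mathsf T}(JJ^{\mathsf T})^{-1}J$. □

This yields a rule for updating the partition in the generalized reduced steepest descent (GRSD) algorithm of [9]. Let $\bar x$ be the last iterate at which the LRP algorithm was run. *Keep the partition as long as $\|P(x^k)-P(\bar x)\|\le1/(3K)$; otherwise run the LRP algorithm at $x^k$.*

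We recall the result of [9, Theorem 2]. Let $f$ and $h$ be twice continuously differentiable with bounded third derivatives. Suppose that the GRSD iterates, with a fixed partition and exact restoration, converge to a local minimizer $x^*$ at which the partition is admissible and $T^{\mathsf T}LT$ is positive definite, with condition number $\kappa'$. Then the errors in the objective decrease with asymptotic ratio at most $((\kappa'-1)/(\kappa'+1))^2$.

**THEOREM 3** (Local rate of convergence). *Let $f$ and $h$ be as above, and let the GRSD algorithm use exact restoration and the updating rule just given. Assume that $J(x^k)$ satisfies the hypotheses of Theorem 2 for every $k$. Assume also that $x^k$ converges, without terminating, to a local minimizer $x^*$ at which $J$ has rank $m$ and $L$ is positive definite on the tangent space, with condition number $\kappa$ there. Then the partition changes only finitely often, and*

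$$\limsup_{k\to\infty}\frac{f(x^{k+1})-f(x^*)}{f(x^k)-f(x^*)}\le\Big(\frac{9K^2\kappa-1}{9K^2\kappa+1}\Big)^2 .$$

*This bound depends on $q$, $\chi$ and $\kappa$, but not on $n$ or $m$.*

*Proof.* By Proposition 1(b), the partition in use is admissible at every iterate. The projectors $P(x^k)$ converge to $P(x^*)$. From some index on they lie within $1/(3K)$ of one another, after which at most one more change occurs. The last reference point satisfies $\|P(x^*)-P(\bar x)\|\le1/(3K)$. Hence the last partition is admissible at $x^*$, with $\|T(x^*)\|\le3K$. Combine (1) with the quoted result. □

### 3.5. Comparison with the maximum volume rule

Consider the problem

$$\text{Minimize }\tfrac12\sum_{t=1}^N(y_t^2+u_t^2)\quad\text{subject to } y_t=y_{t-1}+\tfrac12u_t,\quad y_0=0 .$$

Here $\kappa=1$, and $q=3$ for the ordering $u_1,y_1,u_2,y_2,\dots$. The spectrum of $JJ^{\mathsf T}$ lies in $[\frac14,\frac{17}4]$, so $\chi\le\sqrt{17}$.

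Doubling the control columns makes $J$ totally unimodular. A basis containing $k$ controls therefore has determinant $\pm2^{-k}$, and the unique basis of maximum volume consists of the states. For this partition, $u=(1,\dots,1)$ shows that $\|T\|^2\ge N^2/12$, while $u=(0,\dots,0,1)$ gives $\|Tu\|^2=5/4$. The reduced Hessian has condition number at least $N^2/15$. With the LRP partition, that condition number is bounded by an absolute constant.

Some polynomial dependence on $q$ and $\chi$ in (8) is unavoidable. For the single constraint $\sum x_a=0$ we have $q=n$ and $\chi=1$. For the constraints $x_a=x_{a+1}$ we have $q=2$ and $\chi\le n$. In both cases every partition has $\|T\|^2=n$.

## 4. Riesz bases in localized frames

A family $(f_a)$ in a Hilbert space $\mathcal H$ is a *frame* if $\sum_a|\langle v,f_a\rangle|^2$ lies between two positive multiples of $\|v\|^2$. It is a *Riesz basis* if, in addition, the map $v\mapsto(\langle v,f_a\rangle)_a$ is onto $\ell^2$.

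**THEOREM 4.** *Let $(f_a)$ be a frame for a real or complex Hilbert space, indexed by a subset of $\mathbb Z$. Suppose that*

$$|\langle f_a,f_b\rangle|\le c_1(1+|a-b|)^{-s}$$

*for some $c_1$ and some $s>1$. Then a subfamily of $(f_a)$ is a Riesz basis. The statement is false for $s=1$.*

*Proof.* By adding zero vectors we may take the index set to be $\mathbb Z$. The map $Uv=(\langle v,f_a\rangle)_a$ is an isomorphism from $\mathcal H$ onto a closed subspace $V$ of $\ell^2(\mathbb Z)$. The nonzero spectrum of the Gram matrix $UU^*$ is bounded away from zero, so $P$ is a contour integral of its resolvent.

By Jaffard's theorem [12], the matrices with entries $O((1+|a-b|)^{-s})$ form a Banach algebra, which contains the inverse of each of its elements that is invertible on $\ell^2$. The contour integral therefore converges in this algebra, and $P$ satisfies (A). This step is standard; see [7].

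Theorem 1(a) provides a set $R$ for which $\mathbf 1_RU$ is an isomorphism from $\mathcal H$ onto $\ell^2(R)$. This says that $(f_a)_{a\in R}$ is a Riesz basis.

For $s=1$, take an orthonormal basis $(e_k)_{k\ge1}$ and list each vector $e_k/\sqrt k$ exactly $k$ times in succession. This is a frame with $c_1=1$. Every complete subfamily contains vectors of arbitrarily small norm, so none is a Riesz basis. □

As an application, let $\psi$ be continuous with $\psi(t)=O((1+|t|)^{-s})$ for some $s>1$. Consider the functions $v=\sum_kc_k\psi(\cdot-k)$ with $c\in\ell^2$. Suppose that a separated set $X\subset\mathbb R$ samples them stably, meaning that $\sum_{x\in X}|v(x)|^2$ is comparable to $\|c\|^2$. Listed in increasing order of $x$, the vectors $(\overline{\psi(x-k)})_k$ satisfy the hypothesis of Theorem 4. Hence $X$ has a subset on which every square-summable sequence of values is interpolated by exactly one such function.

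## 5. Constraints that are not ordered along a line

Sparsity and good conditioning do not suffice on their own. Attach a variable $y_v$ to each vertex of a complete binary tree of depth $N$, and require each internal variable to equal the sum of its two children. Then $J^{\mathsf T}\lambda$ is the difference of two vectors of norms $\|\lambda\|$ and $\sqrt2\|\lambda\|$, so $\operatorname{cond}J\le(\sqrt2+1)^2$.

This $J$ is totally unimodular, so for every partition the entries of $T$ are $0$ or $\pm1$. Some column of $T$ is nonzero at the root. Its entries on each level add up to the root value, so it is nonzero on every level. Thus $\|T\|^2\ge N+1$.

On a grid there is an obstruction of a different kind. It is the one that prevents the existence of localized Wannier bases for a bundle with a nonzero Chern number [22]. We use the four-dimensional lattice model of [17], whose invariant survives the passage to real variables.

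**THEOREM 5.** *For every $N$ there is a real Jacobian $J$, with $16$ variables and $8$ constraints at each site of the grid $(\mathbb Z/N\mathbb Z)^4$, that has the following properties. Its rows are orthonormal. The entries of $J$ and $P$ between sites at distance $r$ are at most $Ce^{-cr}$ in modulus. Every admissible partition has $\|T\|\ge cN$.*

*Proof.* For $\theta$ in the torus $\mathbb T^4$, let $\nu(\theta)$ be the unit vector in the direction of

$$\Big(\sin\theta_1,\dots,\sin\theta_4,\ 3-\sum_a\cos\theta_a\Big),$$

a vector that never vanishes. The point $(0,0,0,0,-1)$ has the single preimage $\theta=0$, which is regular. So $\nu:\mathbb T^4\to S^4$ has degree $\pm1$.

Let $\gamma_1,\dots,\gamma_5$ be anticommuting Hermitian $4\times4$ matrices with square $I$, and put

$$\Pi_0(\theta)=\tfrac12\Big(I+\sum_a\nu_a(\theta)\gamma_a\Big).$$

The ranges of these projectors form the pullback under $\nu$ of the Hopf bundle on $S^4$. The top component $\mathrm{ch}_2$ of the Chern character of this pullback has integral $\pm1$; see [17].

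Regard the Fourier coefficients of $\Pi_0$ as real $8\times8$ matrices. The resulting symbol $\Pi(\theta)$ is equivalent, by a constant unitary matrix, to $\Pi_0(\theta)\oplus\overline{\Pi_0(-\theta)}$. Complex conjugation preserves $\mathrm{ch}_2$, and $\theta\mapsto-\theta$ preserves the orientation of $\mathbb T^4$. The range bundle $F$ of $\Pi(\theta)$ therefore has $\int\mathrm{ch}_2(F)=\pm2$.

Let $\Omega\subset\mathbb T^4$ be the set of $N^4$ frequencies of the grid. Let $\Pi^\theta$ be the Fourier multiplier on the grid with symbol $\Pi(\omega+\theta)$, $\omega\in\Omega$. Then $\Pi^0$ is a real orthogonal projector. Since the symbol is analytic, its entries decay exponentially, uniformly in $N$, and $\|\Pi^\theta-\Pi^0\|\le C|\theta|$. Put

$$J=[\,I-\Pi^0,\ \ \Pi^0\,].$$

Then $JJ^{\mathsf T}=I$ and $P=\Pi^0\oplus(I-\Pi^0)$.

Consider an admissible partition with $\|T\|=K$. Its part $R$ in the first summand is admissible for $\Pi^0$, with norm at most $K$, and this remains true over the complex numbers. Suppose that $K<cN$, with $c$ sufficiently small. By Proposition 1(b), $R$ is then admissible for $\Pi^{\theta'}$ whenever $|\theta'|\le2\pi/N$.

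Every $\theta$ has the form $\omega_0+\theta'$, with $\omega_0\in\Omega$ and such a $\theta'$. The projectors $\Pi^\theta$ and $\Pi^{\theta'}$ are conjugate under multiplication by $e^{i\omega_0\cdot z}$, where $z$ is the site, and this multiplication commutes with $\mathbf 1_R$. So $R$ is admissible for every $\Pi^\theta$.

Restriction to $R$ now trivializes the bundle over $\mathbb T^4$ formed by the ranges of the $\Pi^\theta$. But that bundle is a direct sum of $N^4$ translates of $F$, so its $\mathrm{ch}_2$ has integral $\pm2N^4\ne0$. This contradiction proves that $K\ge cN$. □

Deleting the entries of $J$ beyond distance $C\log N$ changes $J$ and $P$ by $O(N^{-2})$ in norm. For large $N$, the truncated matrix has condition number at most $2$, and Proposition 1(b) shows that all its partitions still have $\|T\|\ge cN/3$. In four dimensions, therefore, no bound polynomial in the stencil size and the condition number is possible.

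In both examples, append one unconstrained variable and take $f=\frac12\|x\|^2$. Then $\kappa=1$ and (1) becomes an equality, so the natural rate itself deteriorates for every partition.

## 6. Conclusion

For banded and uniformly regular constraints, the cost of eliminating variables can be made independent of the length of the problem, by a rule that runs in expected linear time. The same construction removes all redundancy from any frame on the integers whose Gram matrix decays with an exponent greater than one, and that threshold is exact.

Several questions remain. The exponent and the constants in (8) have not been optimized, and we have not tested the algorithm numerically. We do not know whether Theorem 1(b) has an analogue for real constraints on grids of dimension two or three. In the complex plane it has none, since Gaussian Gabor frames contain no Riesz basis [18]. Finally, our results do not decide the conjecture of [10] for unstructured matrices.
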